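# Accelerate and bounce: billiard limits and exact rates for reparametrized NNLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on the Hadamard-reparametrized least squares loss solves non-negative least squares (NNLS). From a small initialization it moves from saddle to saddle towards a solution of small $\ell_1$-norm. We ask what becomes of this picture under the accelerated flow of Chou et al. (2025). We show that it turns into a billiard: at every depth, the dual variable becomes a ball that falls and bounces elastically inside the dual polyhedron of basis pursuit. For almost all data the ball never meets a corner, so the limit exists for all time. We prove this with Ax's functional version of Schanuel's conjecture. On nondegenerate problems, the envelope of the loss has exact order $\min\{1,\lambda^{4/3}t^{-8/3},\lambda^2t^{-3}\}$, where $-\lambda$ is the Tsallis logarithm of the initialization. Finally, we classify the asymptotic decay exponents on all NNLS problems. At depth $L$, only $2$, $3$ and $2L/(L-1)$ occur. This proves the $t^{-3}$ decay that had been observed numerically and shows where it fails.

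## 1 INTRODUCTION

Diagonal linear networks are among the few models whose implicit bias is understood along the whole trajectory. Gradient flow on them is a mirror flow, and a small initialization makes its limit nearly $\ell_1$-minimal (Woodworth et al., 2020). As the initialization vanishes, the trajectory becomes piecewise constant and the loss becomes a staircase (Berthier, 2023; Pesme and Flammarion, 2023; Berthier and Pillaud-Vivien, 2026).

Chou et al. (2025) use this mechanism as a solver. For $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, they consider

$$S_+=\operatorname*{argmin}_{z\ge0}\ell(z),\qquad \ell(z)=\tfrac12\|Az-b\|^2, \tag{NNLS}$$

and remove the constraint by writing $z$ as an entrywise $L$-th power, for an integer $L\ge2$. With $q=2-2/L$, their accelerated flow for the product variable $x$ is

$$\xi'=-\frac t2\,\xi^{\odot q}\odot\nabla\ell(x),\qquad x'=\frac2t(\xi-x),\qquad \xi(0)=x(0)=x_0>0. \tag{ACC}$$

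They prove that the excess loss is $O(t^{-2})$, and they observe $t^{-3}$ in an experiment.

Their method thus has two attractive features, acceleration and the bias induced by small initialization, which are analyzed separately. We ask how the two interact. *What replaces the saddle-to-saddle dynamics when the flow is accelerated, and what does a small initialization cost in speed?*

### 1.1 Contribution and Outline

- As the initialization vanishes, every limit of (ACC) is a billiard with gravity. Its law of motion does not depend on $L$, and it solves (NNLS) with minimal $\ell_1$-norm (Theorem 2.2).
- For almost all data, including data generated by sparse signals, the billiard is unique and is given by an explicit recursion (Theorem 2.3).
- On nondegenerate problems, we give matching upper and lower bounds on the loss, jointly in time and initialization (Theorem 2.4).
- For fixed initialization, we classify the decay exponents without any assumption on $A$ or $b$ (Theorem 2.5).

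Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Appendix A discusses related work, and Appendices B–F contain the proofs.

### 1.2 Notation

The columns of $A$ are $a_i$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act entrywise.

The vector $b_+=Az$ is the same for all $z\in S_+$. The multiplier $\mu=A^\top(b_+-b)$ satisfies $\mu\ge0$ and $\langle\mu,z\rangle=0$ on $S_+$. The excess loss and its envelope are

$$g(t)=\ell(x(t))-\min_{z\ge0}\ell(z)=\tfrac12\|Ax(t)-b_+\|^2+\langle\mu,x(t)\rangle,\qquad \hat g(t)=\sup_{r\ge t}g(r).$$

We use the envelope because $g$ oscillates. We put $Q_+=\min_{z\in S_+}\|z\|_1$.

The Tsallis logarithm is $\ln_q z=(z^{1-q}-1)/(1-q)$, with $\ln_1=\log$, and $\exp_q$ is its inverse. Let $h(z)=\sum_i\int_0^{z_i}\ln_q$ and $\psi=\frac L2\exp_q^{2/L}$, so that $\psi'=\exp_q$. The Bregman divergence of $h$ is

$$D(z,\xi)=h(z)+\sum_i\psi(\ln_q\xi_i)-\langle z,\ln_q\xi\rangle .$$

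We write $x^*=\operatorname{argmin}_{z\in S_+}D(z,x_0)$. By Chou et al. (2025), this is the limit of the unaccelerated flow.

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $A$, $b$ and $L$. In Theorem 2.5 and its proof they may also depend on $x_0$.

## 2 THEORETICAL RESULTS

In Sections 2.1 and 2.2 we take

$$x_0=\alpha\mathbf 1,\qquad \lambda=-\ln_q\alpha\ge1,\qquad X^\lambda(s)=x(\sqrt\lambda\,s).$$

Thus $\lambda=\log(1/\alpha)$ for $L=2$, and $\lambda\asymp\alpha^{-(L-2)/L}$ for $L>2$. The unaccelerated flow leaves the origin on the time scale $\lambda$. For (ACC) the scale is $\sqrt\lambda$.

### 2.1 The limit of vanishing initialization

Let $\mathcal P=\{y\in\mathbb R^M:A^\top y\le\mathbf 1\}$.

**Definition 2.1.** A *billiard* consists of a coordinatewise nondecreasing function $m:[0,\infty)\to\mathbb R^N$ that vanishes near $0$, and the curve $y$ given by

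$$y(0)=0,\qquad s\,y'(s)=\tfrac{s^2}2\,b-Am(s),$$

such that for all $s>0$:

1. $y(s)\in\mathcal P$;
2. $m_i$ is constant near $s$ if $\langle a_i,y(s)\rangle<1$;
3. $\|y'(s-)\|=\|y'(s+)\|$.

Its *primal path* is $X(s)=2m(s)/s^2$.

In the interior of $\mathcal P$, the ball obeys $y''+y'/s=b$. The coordinate $m_i$ records the time-weighted impulse delivered by the $i$-th wall.

**Theorem 2.2.** *Let $A$, $b$ and $L\ge2$ be arbitrary. Every sequence $\lambda\to\infty$ has a subsequence along which $X^\lambda$ converges pointwise on $(0,\infty)$ to the primal path of a billiard. Moreover, for all $\lambda,s\ge1$,*

$$\|AX^\lambda(s)-b_+\|^2\lesssim s^{-8/3}+\frac1{\lambda s^2},\qquad \big|\,\|X^\lambda(s)\|_1-Q_+\big|\lesssim s^{-2/3}+\frac1\lambda. \tag{1}$$

*Proof sketch.* In dual variables, (ACC) is Newton's equation with friction $1/t$ in a convex potential. The potential hardens into the walls of $\mathcal P$, and a virial identity bounds the impulses. See Appendices B and C. ∎

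Call a contact with $\partial\mathcal P$ *regular* if exactly one constraint $i$ is active and $\langle a_i,y'(s-)\rangle>0$. Definition 2.1 then forces a mirror reflection. Since $y'=\frac s2(b-AX)$, the primal path follows a simple rule:

$$X'=-\frac2sX\ \text{ between contacts},\qquad X_i\ \leftarrow\ X_i+2\,\frac{\langle a_i,b-AX\rangle}{\|a_i\|^2}\ \text{ at a contact with wall }i. \tag{2}$$

Each jump is twice an exact coordinate descent step, so it leaves the loss unchanged. The limiting loss is therefore continuous, and the staircase has disappeared.

At a corner, Definition 2.1 does not determine the outgoing direction. The usual measure-preservation argument for discarding corners does not apply, because there is only one initial state: the ball starts at rest at the origin. Corners are nevertheless exceptional.

Let $R_j$ be the reflection in $a_j^\perp$. For $M,N\ge2$, almost every $A$ satisfies

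$$\langle a_i,R_ja_k\rangle\ne0\ \text{ for all }i,j,k,\qquad \langle a_i,a_k\rangle\langle a_j,a_l\rangle\ne\langle a_i,a_l\rangle\langle a_j,a_k\rangle\ \text{ for }i\ne j,\ k\ne l. \tag{G}$$

**Theorem 2.3.** *Let $A$ satisfy (G), and let $\mathcal B\subset\mathbb R^M$ be a subspace containing at least two columns of $A$. For almost every $b\in\mathcal B$, all contacts are regular and only finitely many occur in bounded time. Consequently, for every $L\ge2$, the whole family $X^\lambda$ converges to the same path (2) at all times other than the contact times.*

The choice $\mathcal B=\mathbb R^M$ covers generic data. The choice $\mathcal B=\operatorname{span}\{a_i:i\in S\}$ covers generic signals supported on $S$, for $|S|\ge2$.

*Proof sketch.* Once the ball has met two different walls, each contact time, as a function of $b$, is transcendental over the earlier ones. A corner or a tangency would make it a rational function of them. See Appendix D. ∎

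### 2.2 Convergence rate at small initialization

Call $(A,b)$ *nondegenerate* if there is a set $B$ of $M$ indices such that $A_B$ is invertible, $A_B^{-1}b>0$, and $\langle a_j,A_B^{-\top}\mathbf 1\rangle<1$ for $j\notin B$. This is primal and dual nondegeneracy of non-negative basis pursuit. For $N\ge M$, it holds for almost every pair for which $Az=b$ has a non-negative solution.

**Theorem 2.4.** *If $(A,b)$ is nondegenerate, then for all sufficiently large $\lambda$ and all $t>0$,*

$$\hat g(t)\asymp\min\Big\{1,\ \frac{\lambda^{4/3}}{t^{8/3}},\ \frac{\lambda^2}{t^3}\Big\}.$$

*Proof sketch.* The ball falls until $t\asymp\sqrt\lambda$ and bounces until $t\asymp\lambda^2$. After that, it oscillates in the smoothed optimal vertex. Each of the last two phases has its own almost conserved quantity. See Appendix E. ∎

In particular, the exponent $8/3$ in (1) is optimal. For small $\varepsilon$, the time after which the loss stays below $\varepsilon$ has order $\max\{\lambda^{1/2}\varepsilon^{-3/8},\lambda^{2/3}\varepsilon^{-1/3}\}$.

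### 2.3 Convergence rate at fixed initialization

**Theorem 2.5.** *Let $A$, $b$ and $L\ge2$ be arbitrary, and let $x_0>0$ with $x_0\notin S_+$. Then $x(t)$ and $\xi(t)$ converge to $x^*$, and $\hat g(t)\asymp t^{-\kappa}$ for $t\ge1$, with $\kappa$ as follows.*

- *(a) If $\mu\ne0$, then $\kappa=2$.*
- *(b) If $S_+$ contains a strictly positive vector, which forces $\mu=0$, then $\kappa=3$.*
- *(c) In the remaining case, if $L\ge3$, then $\kappa=2L/(L-1)$.*
- *(d) In the remaining case, if $L=2$, then $\kappa\in\{3,4\}$. If also $b_+\neq0$, then $\kappa=3$ for almost every $x_0$.*

*Proof sketch.* The dual variable splits into an oscillating part and a part that escapes to infinity. The impulse of the walls controls the escape, and a corrected energy controls the oscillation. A symplectic dimension count shows that the oscillation is almost never cancelled. See Appendix F. ∎

**Remark 2.6.** If $Az=b$ has a non-negative solution, then $\mu=0$. On all such problems the loss is therefore $O(t^{-3})$ for $L\in\{2,3\}$. For $L\ge4$, this fails whenever the solution is unique and has a zero entry. A single nonzero multiplier makes the bound $O(t^{-2})$ of Chou et al. sharp for every initialization.

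## 3 EXAMPLES

**One wall.** Let $A=b=1$. The limit of the unaccelerated flow jumps once, from $0$ to $1$. The ball follows $y=s^2/4$ and hits the wall at $s=2$, where $X$ jumps from $0$ to $2$. Then $X=8/s^2$ until $s=2e^{c/2}\approx3.75$, where $c>0$ solves $e^c=1+2c$. There $X$ jumps from about $0.57$ to about $1.43$, and the process continues.

**All exponents.** Let $A$ be the $2\times2$ identity and $b=(1,\beta)$. Then $\kappa=2$ for $\beta<0$ and $\kappa=3$ for $\beta>0$. For $\beta=0$ and $L\ge3$, we get $\kappa=2L/(L-1)$. For $\beta=0$ and $L=2$, we get $\kappa=4$ if the first entry of $x_0$ equals $1$, and $\kappa=3$ otherwise.

## 4 CONCLUSION

Acceleration preserves the solution selected by the reparametrized flow, but it changes the path to it. The saddle-to-saddle dynamics becomes a billiard. On nondegenerate problems, the asymptotic rate $t^{-3}$ is preceded by a phase with rate $t^{-8/3}$, whose length diverges as the initialization vanishes.

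Two questions remain open. For degenerate problems, which include signals with fewer than $M$ nonzero entries, we prove the upper bounds (1) but no lower bound that is uniform in $\lambda$. Also, all our results concern continuous time, and we do not know for which step sizes a discretization retains them.

## A RELATED WORK — EXTENDED

**Implicit bias.** The closest counterpart of Theorem 2.2 is due to Berthier and Pillaud-Vivien (2026). They identify the vanishing-initialization limit of first-order mirror flows with quadratic loss. Their limit is a subgradient flow in the dual variable, so its uniqueness follows from monotonicity. That argument is not available with inertia. Gunasekar et al. (2018) observed that momentum in the dual variable preserves the Bregman projection, provided the iterates converge to an interpolating point. Papazov et al. (2024) study momentum on the factors, a different dynamics that changes the selected solution.

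**Accelerated flows.** The system (ACC) is an accelerated mirror flow in the sense of Krichene et al. (2015). Sakabe (2026) relates such flows for a squared norm to Euclidean inertial equations and obtains $O(t^{-2})$ bounds. Equation (3) below is a correspondence of this kind.

The Lyapunov functions (6) come from Attouch et al. (2019) and Aujol et al. (2019). For friction $1/t$, these works give the rate $t^{-2/3}$ for convex potentials with a minimizer and $t^{-1}$ for quadratic ones. Apidopoulos et al. (2018) show that the first rate is sharp for the absolute value. These results explain the exponents $8/3=2+2/3$ and $3=2+1$. They do not give two-sided bounds that are uniform in a hardening potential. They also do not cover Theorem 2.5(c) and (d), where the potential has no minimizer.

**Impacts.** Obtaining elastic shocks as subsequential limits of stiff potentials is classical (Schatzman, 1978; Attouch et al., 2002), and our compactness step follows that method. Such limits need not be unique, which is why Theorem 2.3 is needed.

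## B THE DUAL EQUATION

Put $\zeta=\ln_q\xi$, $\zeta_0=\ln_qx_0$, and $\nu(t)=-\int_0^t\frac r2(Ax(r)-b_+)\,dr$. Then (ACC) is equivalent to

$$\nu''+\frac{\nu'}t=-(A\xi-b_+),\qquad \zeta=\zeta_0-\frac{t^2}4\mu+A^\top\nu,\qquad x(t)=\frac2{t^2}\int_0^tr\,\xi(r)\,dr, \tag{3}$$

with $\nu(0)=\nu'(0)=0$. Indeed, $t\nu'=-\frac{t^2}2(Ax-b_+)$ and $(t^2x)'=2t\xi$.

Define

$$P(t,\nu)=D\big(x^*,\exp_q(\zeta_0-t^2\mu/4+A^\top\nu)\big)\ge0,\qquad E=\tfrac12\|\nu'\|^2+P,$$

with $P=+\infty$ outside the domain of $\exp_q$. The function $P$ is convex in $\nu$, with $\nabla P=A\xi-b_+$ and $\partial_tP=-\frac t2\langle\mu,\xi\rangle\le0$. Hence

$$E'=-\frac{\|\nu'\|^2}t-\frac t2\langle\mu,\xi\rangle,\qquad \|Ax-b_+\|^2=\frac{4\|\nu'\|^2}{t^2}. \tag{4}$$

The integral form $\nu(t)=-\int_0^tr\log(t/r)(A\xi-b_+)\,dr$ is a contraction for small $t$. Since $E\le E(0)$ bounds $\nu'$ and $\xi$, the solution is global. It is unique and depends smoothly on the initial data.

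If $\mu=0$, then $g=2\|\nu'\|^2/t^2$ and $E'=-tg/2$. In that case, for every $K>1$,

$$(t^2E)'=2tP\ge0,\qquad \frac{4\,(E(t)-E(Kt))}{K^2t^2}\le\hat g(t)\le\frac{4E(t)}{t^2}. \tag{5}$$

Return to general $\mu$. Fix $\bar\nu$ and $\theta\in\{2/3,1\}$, put $u=\nu-\bar\nu$ and $c=1-\theta/2$, and let

$$W_\theta=t^\theta\Big(E+\frac ct\langle\nu',u\rangle+\frac{c^2}{t^2}\|u\|^2\Big)\asymp t^\theta\Big(E+\frac{\|u\|^2}{t^2}\Big). \tag{6}$$

On differentiating, the terms in $\|\nu'\|^2$ and $\langle\nu',u\rangle$ cancel, and we get

$$W_\theta'=t^{\theta-1}\big(\theta P-c\langle\nabla P,u\rangle\big)-2c^3t^{\theta-3}\|u\|^2+t^\theta\partial_tP. \tag{7}$$

For $\theta=c=2/3$, convexity gives $W_{2/3}'\le\frac23t^{-1/3}P(0,\bar\nu)$. Since $\|\nu(T)\|\le T\sqrt{2E(0)}$, it follows that for $t\ge T>0$,

$$E(t)+\frac{\|\nu(t)-\bar\nu\|^2}{t^2}\lesssim\Big(\frac Tt\Big)^{2/3}\Big(E(0)+\frac{\|\bar\nu\|^2}{T^2}\Big)+P(0,\bar\nu), \tag{8}$$

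with an absolute constant.

## C PROOF OF THEOREM 2.2

**Step 1: the residual.** Let $z^\circ\in S_+$ have $\|z^\circ\|_1=Q_+$. By linear programming duality, there is $y^\circ\in\mathcal P$ with $\langle b_+,y^\circ\rangle=Q_+$. The slack $\gamma=\mathbf 1-A^\top y^\circ\ge0$ satisfies $\langle\gamma,z^\circ\rangle=0$.

We have $D(z,x_0)=h(z)+N\psi(-\lambda)+\lambda\|z\|_1$. Minimality of $x^*$ therefore gives $E(0)\lesssim\lambda$ and

$$P(0,\lambda y^\circ)=h(x^*)+\lambda(\|x^*\|_1-Q_+)+\sum_i\psi(-\lambda\gamma_i)\le h(z^\circ)+N\psi(0).$$

Choose $c_0\in(0,1]$, independent of $\lambda$, so small that $\|A^\top\nu\|_\infty\le\lambda/2$ for $t\le c_0\sqrt\lambda$. On that interval,

$$\xi,\ x\le\exp_q(-\lambda/2)\,\mathbf 1. \tag{9}$$

For $t\ge c_0\sqrt\lambda$ and $u=\nu-\lambda y^\circ$, inequality (8) gives

$$E+\|u\|^2/t^2\lesssim e(t):=\lambda^{4/3}t^{-2/3}+1.$$

With (4), this is the first bound in (1).

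**Step 2: the $\ell_1$-norm.** We have $A^\top u=\zeta+\lambda\gamma+t^2\mu/4$. Since $h$ is convex and bounded below,

$$\langle\nabla P,u\rangle=\langle\xi-z^\circ,A^\top u\rangle\ge h(\xi)-h(z^\circ)+\lambda\langle\gamma,\xi\rangle\ge\lambda\langle\gamma,\xi\rangle-C.$$

Integrating the virial identity $(t\langle\nu',u\rangle)'=t\|\nu'\|^2-t\langle\nabla P,u\rangle$ yields, for $t\ge c_0\sqrt\lambda$,

$$\frac{\lambda t^2}2\langle\gamma,x(t)\rangle\le Ct^2+\int_0^tr\|\nu'\|^2dr+t|\langle\nu',u\rangle|\lesssim t^2e(t).$$

Now $\|x\|_1-Q_+=\langle\gamma,x\rangle+\langle y^\circ,Ax-b_+\rangle$ gives the second bound in (1), for all $s\ge c_0$. Together with (9), this shows that

$$\|x(t)\|_1\lesssim1\qquad\text{for all }t\ge0,\ \lambda\ge1. \tag{10}$$

**Step 3: the limit.** The functions

$$m^\lambda(s)=\tfrac{s^2}2X^\lambda(s)=\int_0^s\sigma\,\xi(\sqrt\lambda\sigma)\,d\sigma$$

are nondecreasing, and they are $O(s^2)$ by (10). By Helly's theorem, a subsequence converges pointwise to a nondecreasing $m$. By (9), $m=0$ on $[0,c_0]$.

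Define $Y^\lambda$ from $m^\lambda$, and $y$ from $m$, by the formula in Definition 2.1. Then $Y^\lambda\to y$ locally uniformly, and (ACC) gives

$$\zeta(\sqrt\lambda s)=\lambda\big(A^\top Y^\lambda(s)-\mathbf 1\big).$$

If $\langle a_i,y(s)\rangle>1$, then $\zeta_i\to+\infty$ uniformly near $s$. This contradicts the bound on $m^\lambda$ for $L=2$, and the bound $\zeta_i<1/(q-1)$ for $L>2$. If $\langle a_i,y(s)\rangle<1$, then $\xi_i\to0$ uniformly near $s$. This proves properties 1 and 2.

Finally, $(Y^\lambda)''+(Y^\lambda)'/s=b-A\xi$ implies

$$\tfrac12\|(Y^\lambda)'\|^2-\langle b,Y^\lambda\rangle+\int_0^s\frac{\|(Y^\lambda)'\|^2}\sigma\,d\sigma=\frac1\lambda\Big(N\psi(-\lambda)-\sum_i\psi(\zeta_i)\Big).$$

Since $\psi(\zeta_i)\lesssim1+\xi_i$, the right side tends to zero in $L^1_{\rm loc}(0,\infty)$. Since $\|(Y^\lambda)'\|\lesssim s$, dominated convergence applies on the left. Hence $\|y'\|^2$ agrees almost everywhere with a continuous function. As $y'$ has one-sided limits everywhere, property 3 follows. ∎

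## D PROOF OF THEOREM 2.3

We use the following result.

**Theorem D.1** (Ax, 1971, Theorem 3, for analytic functions). *Let $f_1,\dots,f_n$ be real-analytic on a ball in $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then the field $\mathbb R(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+\varrho$ over $\mathbb R$, where $\varrho$ is the generic rank of the Jacobian of $(f_1,\dots,f_n)$.*

Some $d-\varrho$ coordinate functions have differentials that are independent modulo the $df_i$. They are therefore algebraically independent over this field. Consequently, *the $f_i$ and $e^{f_i}$ generate an extension of transcendence degree at least $n$ over the field of rational functions of the coordinates.*

### D.1 The contact times

Use the time variable $\tau=s^2/2$. Suppose the first $k$ contacts are regular, at times $\tau_1<\dots<\tau_k$, with walls given by the columns $n_1,\dots,n_k$. For a fixed sequence of walls this is an open condition on $b\in\mathcal B$, and the $\tau_j$ are analytic in $b$. We work on a ball where it holds.

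Put $\beta_j=\langle n_j,b\rangle$ and $\Delta_j=\log(\tau_j/\tau_{j-1})$, and let $p_j$ be the value of $Am$ after contact $j$. The next flight is

$$2y=b\tau-w_j-p_j\log(\tau/\tau_j),$$

where $p_0=w_1=0$ and

$$p_j=p_{j-1}+\frac{2(\beta_j\tau_j-\langle n_j,p_{j-1}\rangle)}{\|n_j\|^2}\,n_j,\qquad w_{j+1}=w_j+\Delta_{j+1}p_j .$$

The contact conditions are $\beta_1\tau_1=2$ and

$$\beta_{j+1}\tau_{j+1}-\langle n_{j+1},p_j\rangle\Delta_{j+1}=2+\langle n_{j+1},w_j\rangle. \tag{11}$$

By (G), no two columns are orthogonal, and the linear forms $\langle a_i,\cdot\rangle$ on $\mathcal B$ are pairwise linearly independent. Let $F_0$ be the field of rational functions on $\mathcal B$, and let $F_j=F_0(\tau_1,\dots,\tau_j)$.

Let $k_0$ be the length of the initial run $n_1=\dots=n_{k_0}$. During this run, $\chi=\langle n_1,y\rangle$ solves $\chi''+\chi'/s=\beta_1$ with reflection at $1$, so it is a fixed function of $\beta_1\tau$. Thus for $j\le k_0$, the quantities $\beta_1\tau_j$, $p_j$ and $w_j$ do not depend on $b$, and $p_j$ is a positive multiple of $n_1$. A return to this wall before any other is met is never tangential, because $s^2(\frac12\chi'^2+\beta_1(1-\chi))$ is positive and nondecreasing.

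**Lemma D.2.** *Let $n_{k+1}$ be a column such that $n_1,\dots,n_{k+1}$ are not all equal. If an analytic function $\tau_{k+1}>\tau_k$ satisfies (11) with $j=k$, then it is transcendental over $F_k$.*

*Proof.* By induction, $\tau_{k_0+1},\dots,\tau_k$ are algebraically independent over $F_0$. For $k_0<j\le k$, the recursion then shows successively that $\Delta_j$ and $p_j$ are affine in $\tau_j$ over $F_{j-1}$, and that the slope of $p_j$ is a nonzero multiple of $n_j$. In particular, for $j\le k$ and any vector $\omega$ with entries in $F_0$,

$$\langle\omega,n_j\rangle\ne0\ \Longrightarrow\ \langle\omega,p_j\rangle\ne0. \tag{12}$$

This is what allows us to solve (11) for $\Delta_{j+1}$ at each stage.

Suppose $\tau_{k+1}$ is algebraic over $F_k$. The $k+1-k_0$ functions $\Delta_{k_0+1},\dots,\Delta_{k+1}$ and their exponentials then lie in a field of transcendence degree $k-k_0$ over $F_0$. By Theorem D.1, they are linearly dependent over $\mathbb Q$ modulo constants. A relation without $\Delta_{k+1}$ would, after exponentiation, contradict the induction hypothesis. Hence

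$$\Delta_{k+1}=\text{const}+\sum_{j=k_0+1}^kr_j\Delta_j,\qquad r_j\in\mathbb Q .$$

If $k=k_0$, then $\Delta_{k+1}$ is constant, and (11) makes $\beta_{k+1}/\beta_1$ constant. This is impossible.

Let $k>k_0$. Write $\Delta_{k+1}=r\Delta_k+c$, where $c\in F_{k-1}$ and $e^c$ is algebraic over $F_{k-1}$. Abbreviate

$$T=\tau_k,\quad n=n_k,\quad \beta=\beta_k,\quad \pi=\langle n,p_{k-1}\rangle,\quad \Gamma=2+\langle n,w_{k-1}\rangle .$$

Define $\tilde\beta,\tilde\pi,\tilde\Gamma$ in the same way with $\tilde n=n_{k+1}$ in place of $n$, and put $\rho=2\langle n,\tilde n\rangle/\|n\|^2\ne0$. Then $\Delta_k=(\beta T-\Gamma)/\pi$, and (11) reads

$$\tilde\beta e^c\tau_{k-1}^{-r}\,T^{1+r}-\tilde\Gamma-\tilde\pi\Delta_k=\big(\tilde\pi+\rho(\beta T-\pi)\big)(r\Delta_k+c).$$

Since $T$ is transcendental over $F_{k-1}$, we may compare powers of $T$. If $r\ne0$, the right side contains $T^2$, so $r=1$. If $r=0$ and $\tilde n=n$, the constant terms give $\pi c=0$, which contradicts $\tau_{k+1}>\tau_k$. Two cases remain, and in each we compare leading coefficients:

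$$\text{(i)}\ \ r=1,\quad \frac1\pi=\frac{\tilde\beta e^c}{\rho\beta^2\tau_{k-1}};\qquad\qquad \text{(ii)}\ \ r=0,\quad \tilde n\ne n,\quad \frac{\tilde\pi}\pi=\frac{\tilde\beta}\beta e^c-\rho c .$$

Suppose first that $k-1=k_0$. Then $c$, $\pi$ and $\tilde\pi$ are constants. Case (i) makes $\tilde\beta\beta_1$ proportional to $\beta^2$, although $n\ne n_1$. Case (ii) makes $\tilde\beta$ proportional to $\beta$. Both are impossible.

Suppose next that $k-1>k_0$. The right sides in (i) and (ii) are Laurent polynomials in a root of $\tau_{k-1}$, with coefficients algebraic over $F_{k-2}$. The function $\pi$ is affine in $\tau_{k-1}$ with nonzero slope. Its constant term is $\langle Rn,p_{k-2}\rangle$, where $R$ is the reflection in $n_{k-1}^\perp$, and this is nonzero by (G) and (12). So $1/\pi$ has a pole at a nonzero value of $\tau_{k-1}$, which excludes (i).

In case (ii) the pole must cancel, so $\tilde\pi/\pi$ equals the ratio of the slopes. This means that

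$$\langle\omega,p_{k-1}\rangle=0\qquad\text{for }\ \omega=\langle n,n_{k-1}\rangle\tilde n-\langle\tilde n,n_{k-1}\rangle n.$$

Let $j<k-1$ be the last index with $n_j\ne n_{k-1}$. Since $\omega\perp n_{k-1}$, we get $\langle\omega,p_j\rangle=\langle\omega,p_{k-1}\rangle=0$. But $\langle\omega,n_j\rangle\ne0$ by (G), contradicting (12). ∎

### D.2 Irregular contacts are exceptional

For almost every $b$, the first contact, if there is one, is regular. Suppose that $k\ge1$ regular contacts are followed by an irregular one, for a set of $b$ of positive measure. By countability, we may fix all the walls involved and a ball as above.

If the contact is tangential to a single wall $n_{k+1}$, then

$$\tau_{k+1}=\langle n_{k+1},p_k\rangle/\beta_{k+1},$$

and we saw that $n_1,\dots,n_{k+1}$ are not all equal.

If two walls $n_{k+1}$ and $\bar n$ are met, label them so that $n_{k+1}\ne n_1$. The two equations (11) form a linear system for $(\tau_{k+1},\Delta_{k+1})$. Up to sign, its determinant is $\langle\omega,p_k\rangle$, where $\omega=\beta_{k+1}\bar n-\langle\bar n,b\rangle n_{k+1}$. Independence of the linear forms gives $\langle\omega,n_k\rangle\ne0$. By (12), the determinant vanishes only on a null set.

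In both cases, $\tau_{k+1}$ agrees with an element of $F_k$ on a set of positive measure. Shrink the ball around a density point of this set, so that the element is analytic and exceeds $\tau_k$. It satisfies (11) on a set of positive measure, hence identically. This contradicts Lemma D.2.

### D.3 Regular contacts do not accumulate

Suppose that successive regular contacts accumulate at a finite time $\bar s$. Let $B$ index the walls that are hit infinitely often, and consider only times so close to $\bar s$ that no other wall is hit. Let $\Pi$ project onto $\operatorname{span}\{a_i:i\in B\}$, and put $z=\Pi(y-y(\bar s))$. Then $z$ lies in the cone

$$\mathcal K=\{z:\langle a_i,z\rangle\le0\text{ for }i\in B\}.$$

The limit $z'(\bar s-)$ exists because $m$ is monotone. It is zero, since each $\langle a_i,z'\rangle$ with $i\in B$ changes sign infinitely often.

Decompose $\Pi b=b_1+b_2$, where $b_1$ is the projection onto $\mathcal K$. Then $b_1\perp b_2$ and $\langle b_2,\cdot\rangle\le0$ on $\mathcal K$. Write $z=z_1+z_2$ with $z_1\in\mathbb Rb_1$ and $z_2\perp b_1$.

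The function $s\langle b_1,z'\rangle$ is nondecreasing, both in flight and at contacts, and it tends to $0$. So it is nonpositive, and contacts do not increase $\|z_1'\|$. Since contacts preserve $\|z'\|$, they do not decrease

$$e_2=\tfrac12\|z_2'\|^2-\langle b_2,z_2\rangle\ \ge\ \tfrac12\|z_2'\|^2 .$$

In flight, $e_2'=-\|z_2'\|^2/s\ge-2e_2/s$. Thus $s^2e_2$ is nonnegative, nondecreasing, and tends to $0$, so $z_2'=0$. Then $z'$ is always a nonpositive multiple of $b_1$, and a contact that preserves its norm cannot change it. This contradicts regularity.

For almost every $b$, the billiard is therefore unique, apart from the values of $m$ at the contact times. Theorem 2.2 then gives convergence of the whole family. ∎

## E PROOF OF THEOREM 2.4

**Step 1: the shape of the potential.** Here $b_+=b$ and $\mu=0$. We take $y^\circ=A_B^{-\top}\mathbf 1$, so $\gamma_j>0$ for $j\notin B$. Up to an additive constant,

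$$P(\lambda y^\circ+v)=\sum_{i\in B}\psi(\langle a_i,v\rangle)-\langle b,v\rangle+\sum_{j\notin B}\psi(-\lambda\gamma_j+\langle a_j,v\rangle).$$

Without the last sum, this function has a nondegenerate minimum at $v^\circ=A_B^{-\top}\ln_q(A_B^{-1}b)$. The last sum tends to zero in $C^3_{\rm loc}$. So for large $\lambda$, $P$ has a minimizer $\nu^*=\lambda y^\circ+v^\circ+o(1)$.

Put $\zeta^*=\zeta_0+A^\top\nu^*$. The vector $\exp_q\zeta^*$ satisfies the optimality conditions that define $x^*$. It therefore equals $x^*$, and $P(\nu^*)=0$.

Let $u=\nu-\nu^*$. There is $r_0>0$ such that, uniformly in $\lambda$,

$$P\asymp\|u\|^2,\qquad |2P-\langle\nabla P,u\rangle|\lesssim\|u\|^3\qquad\text{for }\|u\|\le r_0. \tag{13}$$

Convexity gives $P\gtrsim\min\{\|u\|^2,\|u\|\}$ everywhere. Thus $\|u\|^2\lesssim E+E^2\lesssim\lambda E$. For $t\ge\sqrt\lambda$, (6) and (8) with $\bar\nu=\nu^*$ now give

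$$W_\theta\asymp t^\theta E,\qquad E\lesssim(\lambda^2/t)^{2/3}. \tag{14}$$

**Step 2: falling.** Up to a small multiple of $\sqrt\lambda$, we have $\|\nu\|\le\|\nu^*\|/2$, and so $E\gtrsim\lambda$. Since $E$ is nonincreasing and $t^2E$ is nondecreasing, $E$ changes by a bounded factor whenever $t$ does. Hence $E\asymp\lambda$ up to $T_0=K\sqrt\lambda$, for any fixed $K$.

By (14), we can fix $K$ so large that $\zeta_j\le-\lambda\gamma_j/2$ for all $t\ge T_0$ and $j\notin B$. For these indices and times, $\xi_j\lesssim1/\lambda$.

**Step 3: bouncing.** We bound $W_{2/3}$ from below. The convexity defect in (7) is

$$\langle\nabla P,u\rangle-P=\sum_i\big[\xi_i(\zeta_i-\zeta_i^*)-\psi(\zeta_i)+\psi(\zeta_i^*)\big].$$

Let $t\ge T_0$. The terms with $i\notin B$ are bounded above by a constant, because $\|u\|\lesssim\lambda$. For $i\in B$, the number $\zeta_i^*$ is bounded and $\psi(\zeta_i)\lesssim1+P+\|u\|\lesssim1+E$, so $\zeta_i\le C\log(2+E)$. Therefore

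$$\langle\nabla P,u\rangle-P\lesssim(1+\|\xi\|_1)\log(2+\lambda^2/t).$$

By (3) and (10), $\int_t^{2t}\|\xi\|_1\lesssim t$. Summing over dyadic intervals gives, for $\delta\le1/2$,

$$\int_{T_0}^{\delta\lambda^2}t^{-1/3}\big(\langle\nabla P,u\rangle-P\big)\,dt\lesssim\lambda^{4/3}\delta^{2/3}\log(1/\delta).$$

The other term in (7) satisfies $t^{-7/3}\|u\|^2\lesssim\lambda t^{-3}W_{2/3}$, and $\int_{T_0}^\infty\lambda t^{-3}dt\lesssim1$. Gronwall's inequality gives, on $[T_0,\delta\lambda^2]$,

$$W_{2/3}(t)\ge c\,W_{2/3}(T_0)-C\lambda^{4/3}\delta^{2/3}\log(1/\delta).$$

By Step 2, $W_{2/3}(T_0)\asymp\lambda^{4/3}$. For a small fixed $\delta$, we conclude that $E\asymp(\lambda^2/t)^{2/3}$ on this interval. As in Step 2, the estimate extends to $T_1=K_1\lambda^2$ for any fixed $K_1$.

**Step 4: oscillating.** Fix $K_1$ so large that $\|u\|\le r_0$ for $t\ge T_1$. By (7) and (13),

$$|W_1'|\lesssim\big(E^{1/2}/t+t^{-3}\big)\,W_1. \tag{15}$$

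By (14), the integral of the bracket over $[T_1,\infty)$ is bounded uniformly in $\lambda$. So $tE(t)\asymp T_1E(T_1)\asymp\lambda^2$ for $t\ge T_1$.

We have shown that $E\asymp\min\{\lambda,\lambda^{4/3}t^{-2/3},\lambda^2/t\}$. For $t\ge\sqrt\lambda$, the claim follows from (5) with a large constant $K$. For $t\le\sqrt\lambda$, we have $1\lesssim\hat g(\sqrt\lambda)\le\hat g(t)\lesssim1$ by (10). ∎

## F PROOF OF THEOREM 2.5

### F.1 Convergence, and cases (a) and (b)

Let $I$ be the union of the supports of the elements of $S_+$, let $J$ be its complement, and let $V=\operatorname{span}\{a_i:i\in I\}$. Since $\ln_q(0+)=-\infty$, the support of $x^*$ is $I$. Optimality of $x^*$ gives $\nu^*\in V$ with $\ln_qx^*_I=(\zeta_0+A^\top\nu^*)_I$.

The linear program $\max\{\sum_{j\in J}z_j:Az=b_+,\ z\ge0\}$ has value $0$. An optimal dual vector $d$ satisfies

$$d\perp V,\qquad \langle a_j,d\rangle\ge1\quad\text{for }j\in J .$$

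Hence $P(0,\nu^*-Kd)\to0$ as $K\to\infty$, and (8) shows that $E\to0$. So $D(x^*,\xi)\to0$, which gives $\xi\to x^*$, and then $x\to x^*$ by (3).

If $\mu\ne0$, then

$$t^2g=2\|\nu'\|^2+2\int_0^tr\langle\mu,\xi\rangle\,dr .$$

The first term tends to zero. The second is positive and increasing, and it is at most $4E(0)$ by (4). This proves (a).

From now on $\mu=0$. Let $\Pi$ project onto $V$, and put

$$u=\Pi\nu-\nu^*,\qquad v=\nu-\Pi\nu,\qquad f=\Pi A_J\xi_J,\qquad \Psi=\sum_{j\in J}\psi(\zeta_j).$$

Then $P=U(u)+\Psi$, where $U$ is convex on $V$ and has a nondegenerate minimum $U(0)=0$. Along the trajectory,

$$u''+u'/t=-\nabla U-f,\qquad \|u\|^2\asymp U\le E,\qquad |2U-\langle\nabla U,u\rangle|\lesssim E^{3/2}.$$

If $J=\emptyset$, then $v=0$, and (8) gives $E\lesssim t^{-2/3}$. Also $E>0$ throughout, by (5) and $x_0\notin S_+$. Inequality (15) holds for $t\ge1$, so $E\asymp1/t$. Now (5) proves (b).

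### F.2 A first bound when $J\ne\emptyset$

Since $\|\xi_J\|_1\lesssim E^{L/2}$ and $\xi_j'=\xi_j^q\langle a_j,\nu'\rangle$, we have

$$|\langle f,u\rangle|\lesssim\|\xi_J\|_1E^{1/2}\lesssim E^{(L+1)/2},\qquad |\langle f',u\rangle|\lesssim\|\xi_J\|_1E^{L/2}. \tag{16}$$

Pairing (3) with $d$ gives

$$m_J(t):=\int_0^tr\|\xi_J\|_1\,dr\le-t\langle d,\nu'\rangle\lesssim t\|v'\|,\qquad\text{hence}\qquad \|x_J\|_1\lesssim\sqrt g. \tag{17}$$

Let $\vartheta=2/(L-1)$. By the inequalities of Jensen and Young, for every $\varepsilon>0$,

$$\int_0^tr\Psi\,dr\le Ct^2\big(m_J/t^2\big)^{2/L}\le\varepsilon t^2\|v'\|^2+C_\varepsilon t^{2-\vartheta}. \tag{18}$$

Put $G(t)=\int_0^trE\,dr$. Integrating $(t\langle u,u'\rangle)'=t\|u'\|^2-2tU+o(tE)$ gives

$$\int_0^trU\,dr\le\tfrac12\int_0^tr\|u'\|^2dr+\varepsilon G+CtE+C_\varepsilon.$$

Hence $2\int_0^trU\,dr\le(1+\varepsilon)G+CtE+C_\varepsilon$.

By (5), $t^2E=2\int_0^tr(U+\Psi)\,dr$. Insert the last bound and (18), absorb the small multiples of $t^2E$, and rename $\varepsilon$. For large $t$ this gives

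$$tG'=t^2E\le(1+\varepsilon)G+C_\varepsilon t^{2-\vartheta}.$$

Integrating this differential inequality yields, for every small $\varepsilon>0$,

$$E\lesssim t^{-1+\varepsilon}+t^{-\vartheta}. \tag{19}$$

For $L\ge4$, we conclude that $\|\nu'\|^2\lesssim t^{-\vartheta}$.

### F.3 Separating the two motions for $L\in\{2,3\}$

Fix $\varepsilon=1/10$ in (19). Then $E\lesssim t^{-0.9}$ and $m_J\lesssim t^{0.55}$. We estimate integrals against $dm_J$ by summing over dyadic intervals. Define

$$H=\tfrac12\|u'\|^2+U+\langle f,u\rangle,\qquad Z=tH+\tfrac12\langle u,u'\rangle+\frac{\|u\|^2}{4t}.$$

Using $H'=-\|u'\|^2/t+\langle f',u\rangle$, we compute

$$Z'=U-\tfrac12\langle\nabla U,u\rangle+\tfrac12\langle f,u\rangle+t\langle f',u\rangle-\frac{\|u\|^2}{4t^2},$$

$$\big(t^2(E-H)\big)'=2t\big(\Psi-\langle f,u\rangle\big)-t^2\langle f',u\rangle .$$

By (16), it follows that

$$|Z'|\lesssim E^{3/2}+E/t^2+E^{L/2}m_J', \tag{20}$$

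$$t^2(E-H)\le2\int_0^tr\Psi\,dr+C\int_0^t\big(E^{1/2}+rE^{L/2}\big)\,dm_J. \tag{21}$$

The right side of (20) is integrable at infinity. So $Z$ and $tH$ converge to a common limit $Z_\infty$. In particular, $\|u'\|^2\lesssim1/t$.

**Case (c).** Let $L=3$. The last integral in (21) and $t^2|\langle f,u\rangle|$ are both $O(t^{0.2})$. Since

$$E-H=\tfrac12\|v'\|^2+\Psi-\langle f,u\rangle,$$

inequalities (18) and (21) give $t^2\|v'\|^2\lesssim t$. Thus $\|\nu'\|^2\lesssim t^{-\vartheta}$ holds for every $L\ge3$, and

$$g\lesssim t^{-2-\vartheta}=t^{-2L/(L-1)}.$$

For the lower bound, integration gives $\|\nu\|\lesssim t^{(L-2)/(L-1)}$ on $[0,t]$. Since $\exp_q(-r)\asymp r^{-L/(L-2)}$ for $r\ge1$, we get $\xi_j\gtrsim t^{-L/(L-1)}$ on $[0,t]$. The same bound holds for the average $x_j(t)$, and (17) completes the proof of (c).

**The dichotomy in (d).** Let $L=2$, so that $\Psi=\|\xi_J\|_1$. The right side of (21) is $O(\int_0^t(1+rE)\,dm_J)=o(t)$. Also $E-H\ge-CE^{3/2}$. Hence $tE\to Z_\infty$. If $Z_\infty>0$, then (5) gives $\kappa=3$.

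Suppose $Z_\infty=0$. Since $tE$ is bounded, (21) and (17) give $t^2(E-H)\lesssim m_J\lesssim t\sqrt E$. Therefore

$$E\le2H+Ct^{-2}.$$

Assume that $E\lesssim t^{-a}$ for some $a\in[1,2]$. Then $m_J\lesssim t^{1-a/2}$, and integrating (20) over $[t,\infty)$ gives $|Z|\lesssim t^{1-3a/2}$. Consequently,

$$\|u\|^2+\|u'\|^2+|H|\lesssim t^{-3a/2},\qquad E\lesssim t^{-\min\{3a/2,\,2\}}.$$

Applying this with $a=1$, $3/2$ and $2$ in turn gives

$$E\lesssim t^{-2},\qquad \|u\|+\|u'\|\lesssim t^{-3/2},\qquad m_J(\infty)<\infty. \tag{22}$$

So $g\lesssim t^{-4}$. Conversely, $x_j\gtrsim t^{-2}$ by (3), and (17) gives $g\gtrsim t^{-4}$. Thus $\kappa=4$.

### F.4 The exponent 4 is exceptional

Let $L=2$ and $b_+\ne0$, so that $V\ne\{0\}$. Replacing $\zeta_0$ by $\zeta_0+A^\top\nu_0$ leaves $x^*$ unchanged. It amounts to starting the equation for $\nu$ at rest at $\nu_0$. The set of initializations with $\sup_tt^4g(t)<\infty$ is Borel. By Fubini's theorem, it suffices to show that for each $\zeta_0$, the set of $\nu_0\in\mathbb R^M$ satisfying (22) is null.

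Let $\Sigma$ be the set of $\nu_0$ for which (22) holds on $t\ge1$ with a given constant, including a given bound on $m_J(\infty)$. It suffices to treat one such $\Sigma$.

Take two solutions starting in $\Sigma$, with difference $(\delta u,\delta v)$. Let $\rho(t)$ be the sum of their values of $\|\xi_J\|_1$. Then $\rho\lesssim t^{-2}$ and $\int_1^\infty t\rho\,dt\lesssim1$. Put

$$Q=\nabla^2U(0),\qquad w=\sqrt t\,\delta u,\qquad p=t\,\delta v',$$

$$\Theta_1=\big(\|w'\|^2+\langle Qw,w\rangle\big)^{1/2},\qquad \Theta=\Theta_1+\tfrac14\|\delta v\|+\|p\| .$$

Subtract the two equations and use $|e^a-e^{\tilde a}|\le(e^a+e^{\tilde a})|a-\tilde a|$. For $t\ge1$ this gives

$$\|w''+Qw\|\lesssim t^{-3/2}\Theta,\qquad \|p'\|\lesssim t\rho\,\Theta .$$

Hence, almost everywhere,

$$|\Theta_1'|\lesssim t^{-3/2}\Theta,\qquad \Theta'\le\Big(\frac1{4t}+Ct^{-3/2}+Ct\rho\Big)\Theta .$$

By Gronwall's inequality, $\Theta(t)\lesssim(t/T)^{1/4}\Theta(T)$ for $t\ge T\ge1$. Since $\Theta_1\to0$ by (22), integrating $\Theta_1'$ over $[T,\infty)$ gives

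$$\Theta_1(T)\lesssim T^{-1/2}\,\Theta(T), \tag{23}$$

with a constant that is uniform over $\Sigma$.

Suppose $\Sigma$ has positive measure, and let $\nu_0\in\Sigma$ be a density point. Every direction at $\nu_0$ is a limit of secant directions of $\Sigma$. So (23) also holds for every derivative $\delta\nu$ of the solution with respect to $\nu_0$.

These derivatives solve $\delta\nu''+\delta\nu'/t+\nabla^2P\,\delta\nu=0$ and form a space of dimension $M$. For any two of them, the Wronskian

$$t\big(\langle\delta\nu,\delta\tilde\nu'\rangle-\langle\delta\nu',\delta\tilde\nu\rangle\big)=\langle w,\tilde w'\rangle-\langle w',\tilde w\rangle+\langle\delta v,\tilde p\rangle-\langle p,\delta\tilde v\rangle$$

is constant, and it vanishes at $t=0$. At each time $T$, the vectors $(w,w',\delta v,p)$ therefore form an $M$-dimensional isotropic subspace for the standard symplectic form.

Take a limit point of these subspaces in the Grassmannian as $T\to\infty$. It is isotropic of dimension $M$, and by (23) it lies in $\{w=w'=0\}$. That space is symplectic of dimension $2(M-\dim V)$, so its isotropic subspaces have dimension at most $M-\dim V<M$. This contradiction completes the proof. ∎
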